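# How large must a single linear program for directed densest subgraph queries be?

Claude

*Autonomous unpublished manuscript*

**Abstract** The directed densest subgraph (DDS) problem asks for vertex sets $S,T$ that maximize $|E(S,T)|/\sqrt{|S||T|}$. Its undirected counterpart is one linear program (LP) of linear size, whereas the LP approaches to the DDS problem use a separate program for each of many ratios $|S|/|T|$. We ask whether one compact program can replace them. Its constraints may depend arbitrarily on the graph, and its linear objective encodes a query, which is a subgraph or a nonnegative edge weighting. We prove that, on graphs with at most $m$ edges, the worst-case size of a $(1+\varepsilon)$-approximate LP is $m/\sqrt\varepsilon$, up to factors polylogarithmic in $m$. This holds for $1/m\le\varepsilon\le1$ with weighted queries and for $1/\sqrt m\le\varepsilon\le1$ with subgraph queries. The same bound holds for second-order cone programs. On some graphs, an exact LP for weighted queries needs $\Omega(m^{3/2})$ inequalities. In contrast, every graph with $n$ vertices has a $(1+\varepsilon)$-approximate semidefinite program of matrix order $O(m+n\log n/\sqrt\varepsilon)$.

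**Keywords** Directed graph · Densest subgraph · Linear programming · Extended formulation

## 1 Introduction

Directed graphs record who follows whom in a social network and which pages link to which on the Web. Dense parts of these graphs point to communities, link spam and fake followers [15]. The standard measure of density is due to Kannan and Vinay [11]: for vertex sets $S$ and $T$, it is the number of edges from $S$ to $T$ divided by $\sqrt{|S||T|}$. The *directed densest subgraph* (DDS) problem is to maximize this quantity.

For an undirected graph with $m$ edges, Charikar [5] expressed the densest subgraph problem as one LP with $O(m)$ inequalities. The same constraints serve every subgraph and every nonnegative edge weighting, since only the objective changes. For directed graphs, the square root is handled by guessing the ratio $c=|S|/|T|$, and each guess has its own program.

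**Prior works** On $n$ vertices, Charikar [5] used $O(n^2)$ programs for an exact answer and $O(\log n/\varepsilon)$ programs for a $(1+\varepsilon)$-approximation. Ma et al. [15] relaxed each program to one called $\mathsf{LP}(c)$. Its optimum is the largest *$c$-biased density*, so solving it also gives information about ratios other than $c$. They use this to skip most ratios on real graphs. In the dual program $\mathsf{DP}(c)$, every edge is split between its two endpoints.

All these programs have the same edge constraints and differ only in one normalization. It is therefore plausible that they could share their edge constraints, or that a different formulation could avoid the ratio altogether. We study the question of *how large a single program must be to answer all DDS queries on a graph*. To our knowledge, it has not been asked before, and no superlinear lower bound was known.

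**Contributions** Our results are the following. The model is defined in Sect. 3.1.

1. *A nearly tight bound for approximate LPs.* Merging copies of $\mathsf{LP}(c)$ gives a $(1+\varepsilon)$-approximate LP with $O(m\log n/\sqrt\varepsilon)$ inequalities. Our main result is that, on some graphs with at most $m$ edges, every such LP needs $m/(\sqrt\varepsilon\log^{O(1)}m)$ inequalities. This holds for weighted queries when $1/m\le\varepsilon\le1$, and for subgraph queries when $1/\sqrt m\le\varepsilon\le1$. It extends to second-order cone programs (SOCPs).
2. *A lower bound for exact LPs.* On some graphs with at most $m$ edges, every exact LP for weighted queries has $\Omega(m^{3/2})$ inequalities. Hence Charikar's undirected LP has no directed analogue of near-linear size.
3. *A smaller semidefinite program (SDP).* An SDP needs the ratios only on the vertices, and matrix order $O(m+n\log n/\sqrt\varepsilon)$ suffices. At $\varepsilon=1/\sqrt m$, this is $O(m)$ on graphs where LPs and SOCPs need size $m^{5/4-o(1)}$.

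The lower bounds are unconditional and assume no symmetry. They concern the size of a formulation, not the running time of an algorithm that adapts to one query. The polylogarithmic factor in the main result has a large exponent, so that result is asymptotic.

**Outline** Section 2 reviews related work, and Sect. 3 defines the problem. Section 4 gives the upper bounds. We construct the hard graphs in Sect. 5 and derive the lower bounds in Sect. 6. Section 7 concludes, and the Appendix (Sect. 8) proves the main matrix bound.

## 2 Related work

**Densest subgraphs on directed graphs** Guessing the ratio underlies the flow-based algorithms [6, 14], the dynamic algorithm of Sawlani and Wang [20], and the recent sparsification framework of Mitrović and Pan [16]. The number of guesses stated for a $(1+\varepsilon)$-approximation in [5, 15, 16, 20] is $O(\log n/\varepsilon)$. Its reduction to $O(\log n/\sqrt\varepsilon)$ is an elementary consequence of the formula for the $c$-biased density. Our contribution is that no LP can improve on this dependence by more than logarithmic factors.

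**Extended formulations** Yannakakis [21] related LP size to nonnegative rank. This connection was extended to approximations in [3] and to other cones in [10]. Our merged LP is an instance of the disjunctive formulation of Balas [1]. Conforti et al. [7] showed that, for general unions of two polytopes, a formulation of polynomial size may need linearly many additional variables. Their result does not apply to the particular family $\mathsf{LP}(c)$.

The closest analogue of our results concerns spanning trees. Pelleriti and Pokutta [18] proved a near-cubic LP lower bound for the spanning tree polytope, and Pokutta [19] gave SDP lifts of quadratic size. Like [18], we choose the test for a factorization after the factorization is fixed. We do not use either result.

**Proof techniques** The Appendix borrows two ideas. The decomposition into pieces with a few fixed coordinates comes from Göös et al. [9] and Kothari et al. [12]. The use of hypercontractivity to hide a matching comes from Gavinsky et al. [8].

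## 3 Preliminaries

### 3.1 Problem definition

Let $G=(V,E)$ be a simple directed graph with $n$ vertices, $m$ edges and no isolated vertex. A *weighted query* is a vector $w\in\mathbb R_{\ge0}^E$. A *subgraph query* is a vector $w\in\{0,1\}^E$. For $S,T\subseteq V$, let $w(S,T)$ be the weight of the set $E(S,T)$ of edges from $S$ to $T$. For nonempty $S,T$, put

$$z^{S,T}=\frac{\mathbb 1_{E(S,T)}}{\sqrt{|S||T|}}\in\mathbb R^E,\qquad \rho^*(w)=\max_{S,T}\;w\cdot z^{S,T}.$$

Thus $\rho^*(w)$ is the density of the DDS under $w$.

**Definition 3.1** (*$\varepsilon$-formulation*) Consider a convex program whose variables are $z\in\mathbb R^E$ and any number of auxiliary variables. It is an *$\varepsilon$-formulation* of $G$ for a class of queries if

1. every $z^{S,T}$ extends to a feasible solution, and
2. $w\cdot z\le(1+\varepsilon)\rho^*(w)$ for every feasible solution and every query $w$ in the class.

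It is *exact* if $\varepsilon=0$.

The *size* of an LP is its number of inequalities. For an SOCP we add the dimensions of its Lorentz cones. The size of an SDP is the order of its matrix. Linear equations are free, and coefficients are arbitrary real numbers.

**Problem 3.1** Given $m$ and $\varepsilon$, determine the least size that suffices for an $\varepsilon$-formulation of every graph with at most $m$ edges.

For LPs and weighted queries, condition 1 is no real restriction. If the optimum is at least $\rho^*(w)$ for all $w\ge0$, then by separation every $z^{S,T}$ is dominated by a feasible $z$. Passing to the downward closure costs $m$ inequalities.

### 3.2 Nonnegative rank

For a nonnegative matrix $M$, let $\operatorname{rank}_+M$ be the least number of nonnegative rank-one matrices that sum to $M$. Scaling columns by positive numbers does not change it. We write $[p]=\{1,\dots,p\}$ and $x_+=\max\{x,0\}$.

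**Lemma 3.1** ([3, 21]) *Suppose an LP with $r$ inequalities has feasible points $z^B$ and implies the inequalities $w_A\cdot z\le b_A$. Then the slack matrix $(b_A-w_A\cdot z^B)_{A,B}$ has nonnegative rank at most $r+1$.*

*Proof* By LP duality, on the feasible set $b_A-w_A\cdot z$ equals a nonnegative constant plus a nonnegative combination of the $r$ slacks. □

## 4 From many LPs to one program

### 4.1 The merged LP

For a finite set $C$ of positive ratios, consider the constraints

$$z_{u,v}=\sum_{c\in C}z^c_{u,v},\qquad 0\le z^c_{u,v}\le\min\{s^c_u,t^c_v\},\qquad s^c_u,t^c_v\ge0,$$

$$\sum_{c\in C}\Big(\frac1{\sqrt c}\sum_{u\in V}s^c_u+\sqrt c\sum_{v\in V}t^c_v\Big)\le2(1+\varepsilon).\tag{4.1}$$

For $C=\{c\}$ and $\varepsilon=0$, this is $\mathsf{LP}(c)$ of [15], with its normalization written as one inequality.

**Theorem 4.1** *For $0<\varepsilon\le1$, every graph has an LP $\varepsilon$-formulation for weighted queries of size $O(m\log n/\sqrt\varepsilon)$. It also has an exact one of size $O(mn^2)$.*

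*Proof* We use the level sets of [5]. For fixed $c$, let $S_\theta=\{u:s_u^c>\theta\}$ and $T_\theta=\{v:t_v^c>\theta\}$. Then

$$\sum_{(u,v)\in E}w_{u,v}\min\{s^c_u,t^c_v\}=\int_0^\infty w(S_\theta,T_\theta)\,d\theta\le\frac{\rho^*(w)}2\int_0^\infty\Big(\frac{|S_\theta|}{\sqrt c}+\sqrt c\,|T_\theta|\Big)d\theta .$$

Summing over $c$ and using (4.1) gives condition 2.

For condition 1, let $c'=|S|/|T|$ and pick $c\in C$. Set $s^c=\mathbb 1_S/\sqrt{|S||T|}$, $t^c=\mathbb 1_T/\sqrt{|S||T|}$ and $z^c=z^{S,T}$, and set the other copies to zero. The left side of (4.1) is $2\cosh(\frac12\ln(c'/c))$. This is at most $2(1+\varepsilon)$ if $|\ln(c'/c)|\le2\sqrt\varepsilon$. So a geometric grid of $O(\log n/\sqrt\varepsilon)$ ratios covering $[1/n,n]$ suffices. For $\varepsilon=0$, take all $O(n^2)$ ratios. □

### 4.2 An SDP with one copy of each edge

The SDP variable is the Gram matrix of vectors $\mathbf e_{u,v}$ for $(u,v)\in E$ and vectors $\mathbf s^c_u,\mathbf t^c_u$ for $u\in V$, $c\in C$. We require that vertex vectors with different superscripts be orthogonal. We impose (4.1) with $s^c_u=\|\mathbf s^c_u\|^2$ and $t^c_v=\|\mathbf t^c_v\|^2$. For each edge we require

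$$z_{u,v}=\|\mathbf e_{u,v}\|^2=\sum_{c\in C}\langle\mathbf e_{u,v},\mathbf s^c_u\rangle,\qquad\langle\mathbf e_{u,v},\mathbf s^c_u\rangle=\langle\mathbf e_{u,v},\mathbf t^c_v\rangle\quad\forall c\in C.$$

The design rests on the familiar fact that a slack with values in $\{0,1\}$ is its own square (see [10]).

**Theorem 4.2** *For $0<\varepsilon\le1$, every graph has an SDP $\varepsilon$-formulation for weighted queries of size $O(m+n\log n/\sqrt\varepsilon)$. It also has an exact one of size $O(n^3)$.*

*Proof* Take $C$ as in Theorem 4.1. Including the slack of (4.1), the order is $m+2n|C|+1$. For condition 1, take the square roots of the values used in Theorem 4.1 as one-dimensional vectors.

For condition 2, fix an edge $(u,v)$. For each $c$ choose the shorter of $\mathbf s_u^c$ and $\mathbf t_v^c$, and let $\mathbf a$ be the sum of the chosen vectors. Then

$$0\le\|\mathbf a-\mathbf e_{u,v}\|^2=\sum_{c\in C}\min\{s^c_u,t^c_v\}-z_{u,v}.$$

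The level-set argument now applies unchanged. □

The saving is in the matrix order. We do not claim that this SDP is faster to solve than the LP.

## 5 The hard graphs

We build blocks that are densest at many ratios at once, and we join them by links. By perturbing two blocks slightly, a query can decide which of them must pay for their link in $\mathsf{DP}(c)$. It can decide this independently at each of many ratios.

### 5.1 Blocks and links

Fix a sufficiently small absolute constant $\zeta>0$ with $1/\zeta$ an integer. Let $h$ be a sufficiently large integer, and let $L$ be an integer with $1\le L\le\zeta h$. The constants in $O(\zeta)$ and $O(\sqrt\zeta)$ are absolute.

**Definition 5.1** (*Block*) A block consists of a *kernel* with $h$ tails and $h$ heads, *pendant* tails $a_1,\dots,a_L$, and pendant heads $b_1,\dots,b_L$. All these vertices are distinct, and all edges go from tails to heads. There are two types.

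1. In a *dense* block, the kernel is complete bipartite with unit weights. Each pendant is joined to the whole opposite side of the kernel. To give a pendant an integer weight $f\in[0,h]$, we give weight 1 to $f$ of its edges and weight 0 to the others.
2. In a *sparse* block, the kernel is a 3-regular bipartite multigraph with second largest eigenvalue at most $2\sqrt2$, which exists for every $h$ [13]. Its edges have weight $h/3$, and parallel edges are merged by adding their weights. Each pendant is joined to $1/\zeta$ kernel vertices on the opposite side, and no kernel vertex is used twice. The weight of a pendant is divided equally among its edges.

A dense block has at most $2h^2$ edges, and a sparse block has at most $5h$. In both types, every kernel vertex has weighted degree $h$ within the kernel. Pendants of weight at most $h$ add at most $\zeta h$ to this degree.

For a set $Z$ of kernel vertices, let $\operatorname{cut}(Z)$ be the weight of the kernel edges with exactly one end in $Z$. Then

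$$\operatorname{cut}(Z)\ge\frac h{40}\min\{|Z|,2h-|Z|\}.\tag{5.1}$$

Indeed, the second smallest Laplacian eigenvalue $\mu$ of the kernel is $h$ in the dense type and at least $(3-2\sqrt2)h/3$ in the sparse type, and $\operatorname{cut}(Z)\ge\mu|Z|(2h-|Z|)/(2h)$.

For $0\le j\le L$, *state $j$* of a block consists of the kernel, $a_1,\dots,a_j$ and $b_{j+1},\dots,b_L$. It has $s(j)$ tails and $t(j)$ heads, where for real $\lambda\in[0,L]$ we define

$$s(\lambda)=h+\lambda,\quad t(\lambda)=h+L-\lambda,\quad X(\lambda)=\frac{\rho_0}2\sqrt{\frac{t(\lambda)}{s(\lambda)}},\quad Y(\lambda)=\frac{\rho_0}2\sqrt{\frac{s(\lambda)}{t(\lambda)}}.$$

The target density $\rho_0$ is the solution of the linear equation $\rho_0\sqrt{s(0)t(0)}=h^2+\int_0^LY$. Hence $\rho_0=(1+O(\zeta))h$ and $X,Y=(\frac12+O(\zeta))h$. Since $-X'/X=Y'/Y=\frac12(\frac1s+\frac1t)$, we have

$$4XY=\rho_0^2,\qquad -X',\,Y'\in[\tfrac14,1].\tag{5.2}$$

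The derivative of $\rho_0\sqrt{st}$ is $X-Y$. Therefore

$$h^2+\int_0^\lambda X+\int_\lambda^LY=\rho_0\sqrt{s(\lambda)t(\lambda)}.\tag{5.3}$$

For positive $x,y$ with $4xy=\rho_0^2$, it follows that

$$h^2-h(x+y)+\int_0^\lambda(X-x)+\int_\lambda^L(Y-y)=-\Big(\sqrt{x\,s(\lambda)}-\sqrt{y\,t(\lambda)}\Big)^2\le0,\tag{5.4}$$

and the value is zero only if $x=X(\lambda)$.

**Definition 5.2** (*Block graph*) A block graph consists of disjoint *left* and *right* blocks with the same parameters. Every left block is joined to every right block by a *link*, which is a matching of $d\le h$ edges from kernel tails of the left block to kernel heads of the right block. A query is *admissible* if

1. the kernels have the weights of Definition 5.1;
2. in each block, the weights $f_l$ of $a_l$ and $g_l$ of $b_l$ satisfy $|f_l-X(l)|\le3$ and $|g_l-Y(l)|\le3$;
3. link edges have weight at most 1, and each block meets at most one link of nonzero weight.

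### 5.2 Certifying the density

Given $x>0$, we always write $y=\rho_0^2/(4x)$. As in $\mathsf{DP}(c)$, think of $x$ as the capacity of a tail and $y$ as that of a head. The *surplus* of a block is

$$\Sigma(x)=h^2-h(x+y)+\sum_{l=1}^L(f_l-x)_++\sum_{l=1}^L(g_l-y)_+ .$$

**Lemma 5.1** *Let $w$ be admissible and $\kappa\ge0$. Suppose that for each $x\in[h/4,h]$, the weight of every link can be split into nonnegative shares for its two blocks so that, in every block, the surplus plus the share is at most $\kappa$. Then $\rho^*(w)\le\rho_0+3\kappa/h$.*

*Proof* It suffices to consider a nonempty set $S$ of tails and a nonempty set $T$ of heads. Put $x=\frac{\rho_0}2\sqrt{|T|/|S|}$, so that $x|S|+y|T|=\rho_0\sqrt{|S||T|}$.

All weighted degrees are at most $(1+2\zeta)h$. If $x+y\ge(1+2\zeta)h$, then $w(S,T)\le(x+y)\min\{|S|,|T|\}\le x|S|+y|T|$, and we are done. Otherwise $(x-y)^2=(x+y)^2-\rho_0^2=O(\zeta)h^2$, so $x,y=(\frac12+O(\sqrt\zeta))h$. In particular, $x\in[h/4,h]$ and $|S|+|T|\le3\sqrt{|S||T|}$.

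Distribute the weight of each edge to its endpoints as follows. Kernel edges are split equally. Link edges are split in proportion to the shares. A pendant $a_l$ takes the fraction $\min\{1,x/f_l\}$ of each of its edges, a pendant $b_l$ takes the fraction $\min\{1,y/g_l\}$, and the kernel endpoints take the rest.

Let $\operatorname{ex}(v)$ be the load of $v$ minus its capacity. Pendants have $\operatorname{ex}(v)\le0$. A kernel vertex has load between $h/2$ and $h/2+\zeta h+1$, so $|\operatorname{ex}(v)|\le h/80$. The sum of $\operatorname{ex}$ over a kernel is the surplus plus the share, which is at most $\kappa$.

For each block, let $Z$ be the part of its kernel in $S\cup T$. The load on $S\cup T$ includes all of $w(S,T)$ and half of each $\operatorname{cut}(Z)$. Hence

$$w(S,T)-x|S|-y|T|\le\sum_{\text{blocks}}\Big(\sum_{v\in Z}\operatorname{ex}(v)-\tfrac12\operatorname{cut}(Z)\Big).$$

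If $|Z|\le h$, the summand is at most 0 by (5.1). If $|Z|>h$, then $\sum_{v\in Z}\operatorname{ex}(v)\le\kappa+\frac h{80}(2h-|Z|)$, so the summand is at most $\kappa\le\kappa|Z|/h$. The total is at most $\kappa(|S|+|T|)/h\le\frac{3\kappa}h\sqrt{|S||T|}$. □

### 5.3 Choosing who pays for a link

**Definition 5.3** (*Activation*) A *profile* of height $\delta\le d$ is a function $\phi:\{0,\dots,L\}\to[0,\delta]$ with $\phi(0)=0$, $\phi(L)=\delta$ and $|\phi(l)-\phi(l-1)|\le1$. To *activate* a link with $\phi$, give each of its edges weight $\delta/d$. Then, for every $l$, subtract $\phi(l)-\phi(l-1)$ from $f_l$ in its left block and from $g_l$ in its right block.

State $j$ of the left block loses weight $\phi(j)$, and state $j$ of the right block loses $\delta-\phi(j)$. Now select some blocks, and let $(S,T)$ be the tails and heads of their states $j$. Activation decreases $w(S,T)$ by

$$\begin{cases}\phi(j)&\text{if only the left block of the link is selected,}\\ \delta-\phi(j)&\text{if only its right block is selected,}\\ 0&\text{if both or neither are selected.}\end{cases}\tag{5.5}$$

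## 6 Lower bounds

### 6.1 Exact formulations

**Theorem 6.1** *For all sufficiently large $m$, there is a graph with at most $m$ edges on which every exact LP formulation for weighted queries has size $\Omega(m^{3/2})$.*

*Proof* Let $h=\lfloor\sqrt{m/11}\rfloor$, $L=\lfloor\zeta h\rfloor$ and $k=L-1$. Take $h$ left and $h$ right sparse blocks, with $d=1$. This graph has at most $11h^2\le m$ edges. Start from the pendant weights $f_l=\int_{l-1}^lX$ and $g_l=\int_{l-1}^lY$, with all links of weight zero. By (5.3), every state has density $\rho_0$.

*The initial surplus.* Given $x$, choose $\lambda\in[0,L]$ with $X(\lambda)$ closest to $x$. By Jensen's inequality,

$$\sum_l(f_l-x)_+\le\int_0^\lambda(X-x),\qquad\sum_l(g_l-y)_+\le\int_\lambda^L(Y-y),$$

and these are strict if $\lambda$ is not an integer. By (5.4), $\Sigma(x)\le0$, and $\Sigma(x)<0$ unless $x\in\{X(0),\dots,X(L)\}$.

*The queries.* For $A=(u,v,\sigma)\in[h]\times[h]\times\{\pm1\}^k$, obtain $w_A$ by activating the link from left block $u$ to right block $v$. Use the profile with $\phi(i)=\delta\,\mathbb 1_{\sigma_i=1}$ for $i\in[k]$, where $\delta>0$ is small. We claim that $\rho^*(w_A)\le\rho_0$.

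Initially $X(l)<f_l<X(l-1)$ and $Y(l-1)<g_l<Y(l)$. So each $X(j)$ has an open neighborhood in which, for all small $\delta$, we have $f_l>x$ exactly for $l\le j$ and $g_l>y$ exactly for $l>j$. There we use the shares $\phi(j)$ and $\delta-\phi(j)$. The surplus plus the share is then the left side of (5.4) at $\lambda=j$, which is at most 0.

The rest of $[h/4,h]$ is compact, so the initial surplus is bounded away from zero on it. Activation and any share add at most $(L+1)\delta$. For small $\delta$, Lemma 5.1 with $\kappa=0$ proves the claim.

*The slack matrix.* For $B=(i,\xi,\omega)\in[k]\times\{\pm1\}^h\times\{\pm1\}^h$, select the left blocks with $\xi_u=1$ and the right blocks with $\omega_v=1$. Let $(S_B,T_B)$ be the union of their states $i$. By (5.5),

$$\rho_0\sqrt{|S_B||T_B|}-w_A(S_B,T_B)=\delta\cdot\mathbb 1_{\xi_u=\sigma_i=-\omega_v}.$$

If no block is selected, the column is zero. By Lemma 3.1, an exact LP of size $r$ yields $r+1$ rectangles of positive entries that cover all positive entries. These form a quarter of the matrix.

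Consider one rectangle. Suppose its rows use $n_1$ values of $u$ and $n_2$ values of $v$, and its columns use $n_3$ values of $i$. Given $(u,v)$, the columns determine $n_3$ coordinates of $\sigma$. Given $i$, the rows determine $n_1$ coordinates of $\xi$ and $n_2$ coordinates of $\omega$. So the fraction of the matrix in the rectangle is at most

$$\frac{n_1n_2}{h^2}2^{-n_3}\cdot\frac{n_3}k2^{-n_1-n_2}\le\frac1{8kh^2}.$$

Hence $r+1\ge2kh^2=\Omega(m^{3/2})$. □

### 6.2 Approximate formulations

An approximate LP can ignore one light link. We therefore activate a link at every left block, with weight large enough that the links together outweigh the permitted error. The resulting slack matrix has no zero entries, so counting rectangles no longer works. It is close to the following matrix.

**Definition 6.1** (*Link matrix*) Let $1\le k\le p$. A row is a triple $A=(\pi,\tau,\sigma)$, where $\pi$ is a permutation of $[p]$, $\tau\in\{\pm1\}^p$ and $\sigma\in\{\pm1\}^{p\times k}$. A column is a triple $B=(i,\xi,\omega)\in[k]\times\{\pm1\}^p\times\{\pm1\}^p$. The entry is

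$$H(A,B)=\big|\{u\in[p]:\ \xi_u=\sigma_{u,i}=-\tau_u\omega_{\pi(u)}\}\big|.$$

**Lemma 6.1** *For sufficiently large $p$ and $1\le k\le p$, every matrix $M$ with $H\le M\le H+p/\ln^{13}p$ entrywise has $\operatorname{rank}_+M\ge kp^2/\ln^{47}p$.*

The proof is in the Appendix. We next realize $H$ in a block graph.

Let $\delta\ge1$ be an integer with $L=(k+1)\delta\le\zeta h$, and let $d=\delta$. Take left blocks indexed by $[p]$ and right blocks indexed by $[p]\times\{\pm1\}$, all of one type. Start with links of weight zero and the integer pendant weights

$$f_l=\Big\lfloor\int_0^lX\Big\rfloor-\Big\lfloor\int_0^{l-1}X\Big\rfloor,\qquad g_l=\Big\lfloor\int_{l-1}^LY\Big\rfloor-\Big\lfloor\int_l^LY\Big\rfloor .$$

For a row $A$, obtain $w_A$ by activating the link from each $u$ to $(\pi(u),\tau_u)$. Its profile $\phi_u$ has height $\delta$, satisfies $\phi_u(i\delta)=\delta\,\mathbb 1_{\sigma_{u,i}=1}$ for $i\in[k]$, and is linear between consecutive multiples of $\delta$. Its steps lie in $\{0,\pm1\}$. By (5.2), $w_A$ is admissible. With dense blocks, it is a subgraph query.

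For a column $B$, select the left blocks with $\xi_u=1$ and the right blocks $(v,\omega_v)$ for $v\in[p]$. Let $(S_B,T_B)$ be the union of their states $i\delta$.

**Lemma 6.2** *If $\varepsilon\le1/h^2$, then $(1+\varepsilon)\rho^*(w_A)\le\rho_0+236/h$ for every $A$. Moreover, the matrix*

$$M(A,B)=\frac1\delta\Big[\Big(\rho_0+\frac{236}h\Big)\sqrt{|S_B||T_B|}-w_A(S_B,T_B)\Big]$$

*satisfies $H\le M\le H+500p/\delta$.*

*Proof* Given $x$, let $j$ be the number of $l\in[L]$ with $X(l)>x$. By (5.2), both $X(l)-x$ and $y-Y(l)$ are at least $(j-l)/4$ for $l\le j$. Both are at most $-(l-j-1)/4$ for $l>j$. Since $w_A$ is admissible and $\sum_{a\ge0}(3-a/4)_+=19.5$, every block satisfies

$$\sum_l(f_l-x)_+\le\sum_{l\le j}(f_l-x)+39,\qquad\sum_l(g_l-y)_+\le\sum_{l>j}(g_l-y)+39.$$

Split the link at $u$ into the shares $\phi_u(j)$ and $\delta-\phi_u(j)$. These equal the losses of the two states $j$. Rounding only decreased the weight of a state, so by (5.4) the surplus plus the share is at most 78 in every block. Lemma 5.1 gives $\rho^*(w_A)\le\rho_0+234/h\le2h$, and the first claim follows.

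Let $N\le2p$ be the number of selected blocks. By (5.3), the weight of $(S_B,T_B)$ before activation is less than $\rho_0\sqrt{|S_B||T_B|}$ by an amount in $[0,2N]$. The block $(\pi(u),\tau_u)$ is selected exactly when $\tau_u\omega_{\pi(u)}=1$. So, by (5.5), the activations remove weight exactly $\delta H(A,B)$. Finally, $\sqrt{|S_B||T_B|}\le N(1+\zeta)h$. Hence $0\le\delta(M-H)\le N(2+236(1+\zeta))\le500p$. □

Lemmas 6.1 and 6.2 together give the main theorem.

**Theorem 6.2** *Let $m$ be sufficiently large. Consider either*

1. *weighted queries and $1/m\le\varepsilon\le1$, or*
2. *subgraph queries and $1/\sqrt m\le\varepsilon\le1$.*

*There is a graph with at most $m$ edges on which every LP $\varepsilon$-formulation has size $\Omega\big(m/(\sqrt\varepsilon\,\ln^{75}m)\big)$.*

*Proof* First let $\varepsilon\ge\ln^{-30}m$, and take any graph with $m$ edges. The single-edge queries and the points $z^{\{u\},\{v\}}$ for $(u,v)\in E$ have slack matrix $(1+\varepsilon)\mathbf 1\mathbf 1^\top-I$. Its rank is at least $m-1$, which suffices.

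Otherwise, use the construction above with

$$p=\Big\lfloor\frac{\sqrt m}{\ln^7m}\Big\rfloor,\qquad\delta=\lceil\ln^{14}p\rceil,\qquad h=\lfloor\varepsilon^{-1/2}\rfloor,\qquad k=\lfloor\zeta h/\delta\rfloor-1.$$

For large $m$ we have $1\le k\le p$. Use sparse blocks in case 1 and dense blocks in case 2. Each block then has at most $5\sqrt m$ edges, so the graph has at most $15p\sqrt m+2p^2\delta\le m$ edges.

By Lemmas 3.1 and 6.2, an $\varepsilon$-formulation of size $r$ gives $\operatorname{rank}_+M\le r+1$. Since $500p/\delta\le p/\ln^{13}p$, Lemma 6.1 yields

$$r+1\ge\frac{kp^2}{\ln^{47}p}=\Omega\Big(\frac{hm}{\ln^{75}m}\Big).\qquad\square$$

By Theorem 4.1, this settles Problem 3.1 for LPs in both ranges, up to polylogarithmic factors.

**Comparison with divide-and-conquer** The algorithms of [14, 15] choose their ratios after seeing the query, and the experiments in [15] need at most a few dozen. Theorem 6.2 shows that such pruning cannot, in general, be built into a fixed set of constraints.

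### 6.3 Conic formulations

We use two published facts.

- For $0<\eta<1/2$, some LP with $O(\log(1/\eta))$ inequalities projects to a set between the unit disk and the disk of radius $1+\eta$. Also, a Lorentz cone of dimension $a$ can be represented by $O(a)$ three-dimensional Lorentz cones [2].
- If a matrix with entries in $[0,\Delta]$ has the form $\operatorname{tr}(U_AZ_B)$ with positive semidefinite (PSD) factors of order $a$, then the factors can be chosen with operator norm at most $\sqrt{a\Delta}$ [4, Theorem 6].

**Corollary 6.1** *Theorem 6.2 holds for SOCPs, with exponent 76 in place of 75.*

*Proof* The three-dimensional Lorentz cone is isomorphic to the cone of $2\times2$ PSD matrices. So an SOCP of size $r$ can be written with $O(r)$ such cones. Replace each cone by its smallest face that contains all feasible values; this is zero, a ray or the whole cone. Slater's condition then holds. By conic duality, every slack matrix is a sum of $O(r)$ matrices $\operatorname{tr}(U_AZ_B)$ with $2\times2$ PSD factors. In particular its rank is $O(r)$, which handles $\varepsilon\ge\ln^{-30}m$.

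In the other case, apply this to $M\le2p$. We may assume $r\le p^3$. After rescaling, each summand has the form $2\alpha_A\alpha'_B(1+\mathbf a_A\cdot\mathbf b_B)$. Here $\alpha_A,\alpha'_B\in[0,2\sqrt p]$ are the half-traces of the factors, and $\mathbf a_A,\mathbf b_B$ lie in the unit disk.

Replace the 1 in each summand by $1+\eta$, where $\eta=p^{-5}$. By Lemma 3.1 applied to the LP for the disk, each new summand has nonnegative rank $O(\log p)$. The entries of $M$ increase by $O(rp\eta)\le1$, so Lemma 6.1 still applies. □

**Corollary 6.2** *For sufficiently large $m$ and $\varepsilon=1/\sqrt m$, some graph with at most $m$ edges has an SDP $\varepsilon$-formulation of size $O(m)$ for weighted queries, while every LP or SOCP $\varepsilon$-formulation of it has size at least $m^{5/4-o(1)}$, even for subgraph queries.*

*Proof* The graph in case 2 of Theorem 6.2 has $n=O(ph)$ vertices. Hence $n\log n/\sqrt\varepsilon=O(ph^2\log m)=O(m)$, and Theorem 4.2 applies. □

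## 7 Conclusion

We asked whether the family $\mathsf{LP}(c)$ can be replaced by one compact program. For weighted queries with $\varepsilon\ge1/m$, and for subgraph queries with $\varepsilon\ge1/\sqrt m$, keeping about $1/\sqrt\varepsilon$ copies of $\mathsf{LP}(c)$ is worst-case optimal among all LPs and SOCPs, up to polylogarithmic factors. An SDP can share the edges among the ratios.

Two questions remain open. The worst-case size of an exact LP for weighted queries lies between $\Omega(m^{3/2})$ and $O(mn^2)$. Also, our hard graphs have $o(n^2)$ edges, and we do not know whether the complete directed graph has an exact LP of size $n^{2+o(1)}$.

## 8 Appendix

We prove Lemma 6.1. Given a short factorization of $M$, we mark the few triples $(u,v,i)$ about which its terms carry information. We then define a distribution on entries under which only marked triples contribute to $H$. Terms that carry a constant part of the mean of $M$ lose only a polylogarithmic factor under this distribution, so there must be many marks.

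Throughout, $p$ is sufficiently large and

$$\Lambda=\ln p,\qquad\gamma=\Lambda^{-4},\qquad\beta=\Lambda^{-11}.$$

Densities and norms are relative to uniform distributions. We use hypercontractivity [17, Theorem 9.21]: a real polynomial $\Phi$ of degree at most $a$ on the Boolean cube satisfies $\|\Phi\|_q\le q^{a/2}\|\Phi\|_2$ for $q\ge2$.

### 8.1 The sampling experiment

Fix a set $\mathcal M\subseteq[p]\times[p]\times[k]$ of *marks*. Given a row $A$ and an index $i$, generate a column as follows. Choose $\omega$ uniformly. Declare each $u\in[p]$ *live* independently with probability $\gamma$, and set

$$\xi_u=\begin{cases}\tau_u\omega_{\pi(u)}&\text{if $u$ is not live,}\\-\sigma_{u,i}&\text{if $u$ is live and }(u,\pi(u),i)\notin\mathcal M,\\\text{a fresh uniform sign}&\text{otherwise.}\end{cases}\tag{8.1}$$

Only the third case can contribute to $H(A,B)$.

**Lemma 8.1** *Fix $\mathcal M$, $i$ and $P\subseteq[p]$. Let $A$ be drawn from a distribution of density at most $p^5$ such that $\Pr[\pi|_J=\psi]\le(16\beta)^{|J|}$ for all $J\subseteq P$ and $\psi:J\to[p]$. Then the density $D$ of $(\xi|_P,\omega)$ under (8.1) is at least $1/2$ outside a set of uniform measure at most $2p^{-10}$.*

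*Proof* Let $\Gamma$ consist of $\pi$ and the set of live elements of $P$. For $u\in P$, put $\chi_u=-\sigma_{u,i}$ if $u$ is live and $\chi_u=\tau_u$ otherwise. Given $\Gamma$, the vector $\chi$ has density at most $R_\pi=p^5/(p!\Pr[\pi])$. Note that $\mathbb E R_\pi\le p^5$.

For $J\subseteq P$, write $\chi_J=\prod_{u\in J}\chi_u$, and similarly for $\xi$ and $\omega$. Put $a_\Gamma(J)=\mathbb E[\chi_J\mid\Gamma]$, and let $K_J$ be the image under $\pi$ of the non-live elements of $J$.

*Fourier coefficients.* We have $\widehat D(J,K)=\mathbb E[\xi_J\omega_K]$. Given $\Gamma$, this expectation is zero if $J$ uses a fresh sign or if $K\ne K_J$. Otherwise it equals $a_\Gamma(J)$. By the Cauchy–Schwarz inequality,

$$\sum_K\widehat D(J,K)^2\le\max_K\Pr[K_J=K]\cdot\mathbb E\,a_\Gamma(J)^2.\tag{8.2}$$

Let $j=|J|$. Given $\pi$, the set $K_J$ determines which elements of $J$ are live. This gives the first bound below. Summing over the non-live subset of $J$ and its bijections onto $K$ gives the second:

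$$\Pr[K_J=K]\le\min\{(1-\gamma)^j,\ (\gamma+16j\beta)^j\}.\tag{8.3}$$

*Low levels.* Let $q=10\Lambda$. Put $N_\Gamma^2=\sum_{|J|=j}a_\Gamma(J)^2$ and $\Phi_\Gamma(\chi)=\sum_{|J|=j}a_\Gamma(J)\chi_J$. Then

$$N_\Gamma^2=\mathbb E[\Phi_\Gamma(\chi)\mid\Gamma]\le R_\pi^{1/q}\|\Phi_\Gamma\|_q\le R_\pi^{1/q}q^{j/2}N_\Gamma.$$

By Jensen's inequality, $\mathbb EN_\Gamma^2\le p^{10/q}q^j=eq^j$.

Let $D_j$ be the part of the Fourier expansion of $D$ with $|J|=j$. It has degree at most $2j$, and $D_0=1$. For $1\le j\le\Lambda^6$ we have $16j\beta\le\gamma$. So (8.2) and (8.3) give $\|D_j\|_2^2\le e(2\gamma q)^j$, and

$$\|D_j\|_q\le q^j\|D_j\|_2\le\sqrt e\,(2000/\Lambda)^{j/2}.$$

The sum of these $D_j$ thus has $q$-norm at most $1/(4e)$. By Markov's inequality, its absolute value exceeds $1/4$ on a set of measure at most $e^{-q}=p^{-10}$.

*High levels.* By Parseval's identity, $\sum_Ja_\Gamma(J)^2\le R_\pi$. So (8.2) and (8.3) give

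$$\Big\|\sum_{j>\Lambda^6}D_j\Big\|_2^2\le(1-\gamma)^{\Lambda^6}p^5\le e^{-\Lambda^2}p^5.$$

This sum also exceeds $1/4$ in absolute value on a set of measure at most $p^{-10}$. Outside the two exceptional sets, $D\ge1/2$. □

### 8.2 Proof of Lemma 6.1

Write $M$ as a sum of $r$ nonzero terms $U(A)W(B)$ with $U,W\ge0$. We may assume $r\le p^3$. A bar denotes the mean under the uniform distribution.

*Step 1: discarding small terms.* Scale each term so that $\max U=1$. Then $W\le\max M\le2p$. Discard the terms with $\overline U\,\overline W<p^{-2}/100$. Since $\overline M\ge\overline H=p/4$, the remaining terms have total mean at least $p/5$. Each has $\overline W\ge p^{-2}/100$ and $\overline U\ge p^{-3}/200$.

*Step 2: cutting terms into pieces.* For each remaining term, start with $U'=U$ and repeat the following while $\overline{U'}\ge\overline U/2$. The distribution proportional to $U'$ has density at most $400p^3$. Under it, choose an inclusion-maximal $I\subseteq[p]$ for which some $\psi$ has $\Pr[\pi|_I=\psi]\ge\beta^{|I|}$; the empty set has this property. Call $F=U'\cdot\mathbb 1_{\pi|_I=\psi}$ a *piece*, and subtract it from $U'$.

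A uniform permutation satisfies $\pi|_I=\psi$ with probability at most $(e/p)^{|I|}$. Hence $(\beta p/e)^{|I|}\le400p^3$, which forces $|I|\le3$. Every piece therefore has mean at least $\beta^3\overline U/2$, and a term yields at most $2\beta^{-3}$ pieces.

The distribution $\mathcal D_F$ proportional to a piece has density at most $400p^3\beta^{-3}\le p^4$. By the maximality of $I$,

$$\Pr_{\mathcal D_F}[\pi|_J=\psi']\le\beta^{|J|}\qquad\text{for all }J\subseteq[p]\setminus I\text{ and all }\psi'.\tag{8.4}$$

Pair each piece with the factor $W$ of its term. Summing over all pieces gives

$$\sum F(A)W(B)\le M(A,B),\qquad\sum\overline F\,\overline W\ge p/10.\tag{8.5}$$

*Step 3: marking.* Call $i\in[k]$ *biased* for a piece if some value of $(\sigma_{u,i})_{u\in I}$ has probability less than $2^{-|I|-1}$ under $\mathcal D_F$. This vector is then at total variation distance at least $1/16$ from uniform. By Pinsker's inequality, its relative entropy is at least $1/128$.

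These $k$ vectors are independent under the uniform distribution. So their relative entropies sum to at most that of $\mathcal D_F$, which is at most $4\Lambda$. A piece thus has at most $512\Lambda$ biased indices. For each piece, mark $(u,\psi(u),i)$ for all $u\in I$ and all biased $i$. Then

$$|\mathcal M|=O(r\beta^{-3}\Lambda)=O(r\Lambda^{34}).\tag{8.6}$$

Let $\nu$ be the distribution of $(A,B)$ obtained by choosing $A$ and $i$ uniformly and applying (8.1). Only marked triples contribute to $H$, so

$$\mathbb E_\nu M\le\frac{|\mathcal M|}{pk}+\frac p{\Lambda^{13}}.\tag{8.7}$$

*Step 4: bounding each piece from below.* Fix a piece. The quantity $\mathbb E_\nu[FW]$ equals $\overline F$ times the expectation of $W$ when the experiment is run with $A\sim\mathcal D_F$. Fix $i$, and condition on all elements of $I$ being live. This event is independent of $A$ and has probability at least $\gamma^3$.

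Every value of $\xi|_I$ now has probability at least $2^{-|I|-1}$. If $i$ is biased, this holds because all coordinates of $\xi|_I$ are fresh signs. If $i$ is not biased, the bound holds for $(-\sigma_{u,i})_{u\in I}$. The vector $\xi|_I$ arises from it by replacing a fixed set of coordinates with fresh signs, which preserves the bound.

Condition further on a value of $\xi|_I$. This multiplies the probability of each row by at most 16. It does not affect $\omega$ or the random choices outside $I$. By (8.4), Lemma 8.1 applies with $P=[p]\setminus I$.

Thus, given $i$ and that $I$ is live, the density of $(\xi,\omega)$ is at least $1/4$ outside a set of measure $2p^{-10}$. Averaging over $i$ and using $W\le2p$ and $\overline W\ge p^{-2}/100$, we obtain

$$\mathbb E_\nu[FW]\ge\frac{\gamma^3}4\,\overline F\,\big(\overline W-4p^{-9}\big)\ge\frac{\gamma^3}5\,\overline F\,\overline W .$$

By (8.5), $\mathbb E_\nu M\ge p/(50\Lambda^{12})$. Comparing with (8.7) gives $|\mathcal M|\ge kp^2/(100\Lambda^{12})$. By (8.6), $r=\Omega(kp^2/\Lambda^{46})$, which is at least $kp^2/\Lambda^{47}$ for large $p$. □
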